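# Doubly Exponential Sample Complexity in Identifiable Hierarchical Models for Multimodal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical factor models split multimodal data into globally shared, partially shared and modality-specific components. Their recovery guarantees assume that the active loading matrix of every modality has full column rank. We study how far this assumption can be weakened for three modalities with known latent dimensions. If it holds for one modality, identifiability is equivalent to explicit rank conditions and implies recovery at rate $n^{-1/2}$. If it is dropped altogether, the local minimax rates of identifiable models are exactly $n^{-1/2}$, $n^{-1/4}$, and $n^{-\alpha}$ for every rational $\alpha\in(0,1/6]$. We construct identifiable models with $r$ factors for which constant accuracy requires $2^{2^{\Omega(r)}}$ samples, although their condition numbers, incoherence and noise-to-signal ratios are bounded by absolute constants. We also show that deciding identifiability is complete for the universal theory of the reals.

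## 1 Introduction

When several modalities are measured on the same subjects, a latent factor may act on all of them, on some, or on only one. Assigning each factor to its set of modalities makes a joint representation interpretable. It also allows one to ask which kinds of shared information drive a prediction.

Li, Yu and Zhou (2026) develop this idea in Hierarchical Contrastive Learning (HCL). Their model has one block of uncorrelated factors for each nonempty set of modalities. They prove identifiability and give root-$n$ bounds for the loading blocks and for downstream coefficients. Their structural hypothesis is that, within every modality, the loadings of all active factors are linearly independent. Gaynanova and Li (2019) use the same hypothesis in their extension of JIVE (Lock et al., 2013) to partial sharing. It requires each modality to resolve its own factors without help from the others, and it fails for low-dimensional modalities. One would like to replace it by identifiability alone.

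Existing lower bounds for multiview data do not address this question. Yang and Ma (2025) and Song, Yang and Ma (2026) obtain minimax bounds for a shared subspace when each view has loadings of full column rank. The difficulty there is polynomial in the dimensions, the signal strength and an angle between subspaces.

In other settings, identifiability is known to be compatible with irregular behavior. Shapiro and Browne (1983) exhibit an identifiable factor model with singular information, and Rotnitzky et al. (2000) derive slow rates for likelihoods with singular information. For mixtures with $k$ components, the worst rate is $n^{-1/(4k-2)}$ (Heinrich and Kahn, 2018). Dörfler et al. (2024) prove that an identifiability problem for linear causal models is hard when the graph is part of the input. The hierarchical model is more restricted than these. Its noise covariance is scalar, and its zero pattern consists of seven fixed column blocks. The only ambiguity is a rotation of a matrix of full column rank.

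We show that one modality of full column rank keeps this rotation well behaved, and that the last one cannot be dispensed with. First, with one such modality, we characterize identifiability and recover the spectral-norm rate of Li et al. (Theorem 1). Second, without it, we determine all possible local minimax rates (Theorem 2) and construct well-conditioned models of doubly exponential sample complexity (Theorem 3). Third, we show that the set of decompositions can be any nonempty real projective algebraic set, and that deciding identifiability is $\forall\mathbb R$-complete (Theorem 4).

The last three theorems come from one construction, which embeds quadratic equations in the seven-block pattern and preserves their order of vanishing. It is in the spirit of the universality theorems of Mnëv (1988) and Reineke (2013). It uses the correspondence between isotropic and invariant subspaces that is familiar from Riccati equations (Lancaster and Rodman, 1995).

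Section 2 sets up the model and the construction. Section 3 states the lower bounds, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Method

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, and $\sigma_k$ for the $k$th largest singular value. The orthogonal projector onto a subspace $G$ is $P_G$. Two subspaces are *within* $\delta$ if their projectors are. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the fixed model unless we say otherwise.

### 2.1 Hierarchical Model and Identifiability

Let $S=\{123,12,13,23,1,2,3\}$ list the nonempty sets of modalities. Fix modality dimensions $d_m$ with sum $d$ and latent dimensions $r_s\ge1$ with sum $r$. As in the HCL algorithm, these are known. Let $\mathcal W$ be the space of $d\times r$ matrices whose $d_m\times r_s$ block $W_s^{(m)}$ vanishes for $m\notin s$. Write $W_s$ for a column block and $W^{(m)}$ for a row block. The twelve blocks with $m\in s$ are *active*, and $W^{(m)}_{\rm act}=[W_s^{(m)}]_{s\ni m}$.

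We observe $n$ independent copies of
$$\mathbf x=W\mathbf z+\boldsymbol\epsilon,\qquad W\in\mathcal W,\qquad (\mathbf z,\boldsymbol\epsilon)\sim N(0,I_{r+d}).$$
This is the model of Li et al. with identity links, Gaussian variables and known noise level. We always assume that the true $W$ has rank $r$. Error is measured up to rotations within structures:
$$\Delta(V,W)=\max_{s\in S}\ \min_{H_s\text{ orthogonal}}\|V_sH_s-W_s\|.$$
The set of decompositions of $W$ is
$$\operatorname{Dec}(W)=\{(V_sV_s^\top)_{s\in S}:V\in\mathcal W,\ VV^\top=WW^\top\}.$$
We call $W$ *identifiable* if this set is a single point. Equivalently, $\Delta(V,W)=0$ for every $V\in\mathcal W$ with $VV^\top=WW^\top$.

**Theorem 1 (One modality of full column rank).** *Suppose $W^{(1)}_{\rm act}$ has full column rank. Then $W$ is identifiable if and only if the following all have full column rank:*

*(a) each of the twelve active blocks;*

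*(b) at least one of $[W^{(2)}_{123},W^{(2)}_{12}]$ and $[W^{(3)}_{123},W^{(3)}_{13}]$;*

*(c) at least one of $[W^{(2)}_{23},W^{(2)}_{2}]$ and $[W^{(3)}_{23},W^{(3)}_{3}]$.*

*Suppose further that $W$, $W^{(1)}_{\rm act}$, the active blocks, and one matrix from each of (b) and (c) have least singular value at least $\gamma\|W\|>0$. Then, with $C_\gamma$ depending only on $\gamma$,*
$$\Delta(V,W)\le C_\gamma\,\|VV^\top-WW^\top\|/\|W\|\qquad\text{for all }V\in\mathcal W.\tag{1}$$

When all $r_s=k$, Li et al. require every $d_m\ge4k$. Theorem 1 allows $(d_1,d_2,d_3)=(4k,2k,k)$, whose sum is the least possible value $r$. The sufficiency proof is a recursive elimination, like those in Anderson and Rubin (1956) and Rubio-Ramírez, Waggoner and Zha (2010).

Let $\tilde S_n=n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top-I$, and let $V$ minimize $\|VV^\top-\tilde S_n\|$ over $\mathcal W$. Combine (1) with standard Gaussian covariance bounds (Vershynin, 2018). For $n\ge d+\log n$, with probability $1-O(1/n)$,
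$$\Delta(V,W)\le C'_\gamma\Big[\sqrt{\tfrac{r+\log n}{n}}+\big(\|W\|^{-1}+\|W\|^{-2}\big)\sqrt{\tfrac{d+\log n}{n}}\Big]\|W\|.$$
This is the spectral-norm rate of Li et al., here for a minimum-distance estimator in place of gradient descent.

### 2.2 Order of Identification

Following the modulus-of-continuity approach of Donoho and Liu (1991), put
$$\mathcal B(\delta)=\{V\in\mathcal W:\|VV^\top-WW^\top\|_{\rm F}\le\delta\},\qquad \omega(\delta)=\max_{V\in\mathcal B(\delta)}\Delta(V,W).$$
Let $\widehat V$ minimize $\|VV^\top-\tilde S_n\|_{\rm F}$ over $\mathcal W$. By Proposition 1 of Li et al., this amounts to minimizing the denoised HCL loss globally.

**Proposition 1.** *If $W$ is identifiable, there is a rational $\ell\ge1$, called the order of $W$, such that $\omega(\delta)\asymp\delta^{1/\ell}$ as $\delta\to0$. As $n\to\infty$,*
$$\inf_{\widetilde V}\sup_{V\in\mathcal B(n^{-1/2})}\mathbb E_V\Delta(\widetilde V,V)\ \asymp\ \sup_{V\in\mathcal B(n^{-1/2})}\mathbb E_V\Delta(\widehat V,V)\ \asymp\ n^{-1/(2\ell)},$$
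*where the infimum is over all estimators.*

We use the same word for the Łojasiewicz exponent of a polynomial map. A map $f$ has *order* $\ell\geq1$ at a zero $y^*$ if $|f(y)|\gtrsim|y-y^*|^\ell$ near $y^*$, and the reverse inequality holds along some sequence $y\to y^*$ with $y\ne y^*$.

### 2.3 Embedding Quadratic Equations in Three Modalities

A *system* consists of a linear form $c$ on $\mathbb R^p$ and linear maps $u_k,w_k:\mathbb R^p\to\mathbb R^2$ for $1\le k\le K$. Put
$$q_k(x)=\langle u_k(x),w_k(x)\rangle,\qquad Z(q)=\{x:c(x)=1,\ q(x)=0\}.$$
The system is *admissible* if:

- **(A1)** $c(x)^2+6\sum_kq_k(x)>0$ for all $x\neq0$;
- **(A2)** $u_k(x)\ne0$ and $w_k(x)\ne0$ for all $k$ and all $x\in Z(q)$.

We turn an admissible system into a hierarchical model in three steps.

**Step 1: a bilinear form.** Let $j=4K+1$. Write $v\in\mathbb R^{2j}$ as $(u_k,w_k)_{-K\le k\le K}$, where $u_0,w_0$ are scalars and the other entries lie in $\mathbb R^2$. The *components* of $v$ are its $j+1$ projections onto these coordinate subspaces. Set $\lambda_0=0$ and $\lambda_k=1+k/(2K)$ for $k\ne0$, and define
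$$B(v,v')=v^\top Bv'=\sum_{k=-K}^K\big[(\lambda_k+1)\langle u_k,w_k'\rangle+\lambda_k\langle w_k,u_k'\rangle\big].$$
Define $\iota:\mathbb R^p\to\mathbb R^{2j}$ by $u_0=w_0=c(x)$ and, for $k\ge1$, by $u_k=w_{-k}=u_k(x)$ and $w_k=u_{-k}=w_k(x)$. Since $\lambda_k+\lambda_{-k}=2$,
$$B(\iota x,\iota x')=c(x)c(x')+3\sum_{k=1}^K\big[\langle u_k(x),w_k(x')\rangle+\langle w_k(x),u_k(x')\rangle\big].\tag{2}$$
Thus $B$ is symmetric on $L=\iota(\mathbb R^p)$. By (A1), $\iota$ is injective, and $B(v,v)\ge\kappa|v|^2$ on $L$ for some $\kappa\in(0,1]$.

**Step 2: an inner product.** Let $\Pi=I-P_L$, $B_\pm=(B\pm B^\top)/2$, $F=-(I-\Pi/2)B_-$ and $t=5+32/\kappa$. Define a symmetric matrix of size $6j$ and three maps into $\mathbb R^{6j}$:
$$\Gamma=\begin{pmatrix}B_++t\Pi&F&I\\F^\top&tI&0\\I&0&tI\end{pmatrix},\qquad
\begin{aligned}\varphi_1v&=(0,0,v),\\ \varphi_2v&=(v,\Pi v,0),\\ \varphi_3v&=(v,-\Pi v,0).\end{aligned}$$
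Supplementary S3 verifies that $(\kappa/2)I\preceq\Gamma\preceq(t+4)I$ and that
$$\langle\varphi_1v,\varphi_2v'\rangle_\Gamma=\langle\varphi_1v,\varphi_3v'\rangle_\Gamma=\langle v,v'\rangle,\qquad\langle\varphi_2v,\varphi_3v'\rangle_\Gamma=B(v,v').\tag{3}$$

**Step 3: the loadings.** Let $A$ stack the following maps of $e=(v_1,v_2,v_3)\in\mathbb R^{6j}$, one for each modality:
$$A_1e=(v_1,v_2),\qquad A_2e=(v_2-\Pi v_1,v_3),\qquad A_3e=(v_2+\Pi v_1,v_3).$$
The kernel $N_m$ of $A_m$ is the range of $\varphi_m$, and $A^\top A=\operatorname{diag}(I+2\Pi,3I,2I)$.

For $x\in Z(q)$, let $G=G(x)$ be the span of the components of $\iota x$. By (A2), it has dimension $j+1$. Put
$$E_1=\mathbb R\,\varphi_2\iota x,\quad E_{12}=\varphi_3\{v\in G:w_0=0\},\quad E_{13}=\varphi_2\{v\in G:u_0=0\},\quad E_{23}=\varphi_1G^\perp.$$
Let $E_{123}$ be the $\Gamma$-orthogonal complement of their sum. The block $W_s$ is the image under $A$ of a $\Gamma$-orthonormal basis of $E_s$. Finally, append one row to each of modalities 2 and 3, and let $W_2$ and $W_3$ be the coordinate vectors of these two rows. Call the resulting matrix $W(x)$.

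**Proposition 2 (Embedding).** *Take an admissible system, a point $x^*\in Z(q)$, and $W=W(x^*)$.*

*(i) The matrix $W$ lies in $\mathcal W$ and has full column rank, with $(r_s)_{s\in S}=(3j,j,j,j-1,1,1,1)$. Up to the order of the rows, $WW^\top=A\Gamma^{-1}A^\top\oplus I_2$.*

*(ii) $\operatorname{Dec}(W)$ is homeomorphic to $Z(q)$.*

*(iii) If $Z(q)=\{x^*\}$ and the restriction of $q$ to $\{c=1\}$ has order $\ell$ at $x^*$, then $W$ is identifiable of order $\ell$.*

In any decomposition, the single factor specific to modality 1 selects a candidate solution $x$. The three partially shared structures can then be chosen uncorrelated with it and with each other only if $x$ solves all $K$ equations.

## 3 Theoretical Analysis

### 3.1 Attainable Rates of Loading Recovery

**Theorem 2 (All rates).** *As the dimensions vary, the orders of identifiable three-modality models form exactly the set*
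$$\{1,2\}\cup\big(\mathbb Q\cap[3,\infty)\big).$$
*Hence their local minimax rates are exactly $n^{-1/2}$, $n^{-1/4}$, and $n^{-\alpha}$ for rational $\alpha\in(0,1/6]$.*

The restriction on $\ell$ follows from the first- and second-order tests of rigidity theory (Connelly, 1980; Gortler, Holmes-Cerfon and Theran, 2025). The possible Łojasiewicz exponents of unrestricted maps are also a classical subject (Płoski, 1988). The new content is that the fixed seven-block pattern realizes every value on the list.

By Theorem 1, a model of order greater than 1 has no modality of full column rank. Three modalities are also needed: every identifiable two-modality model has order 1 (Supplementary S2).

### 3.2 Sample Size for Well-Conditioned Models

The constants in Theorem 2 depend on the model. The next result has absolute constants and holds for every sample size. Recall that a symmetric $d\times d$ matrix of rank $k$ is $\mu$-*incoherent* if an orthonormal basis matrix for its range has squared row norms at most $\mu k/d$.

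**Theorem 3 (Doubly exponential lower bound).** *There are absolute constants $C,c_0>0$ with the following property. For every integer $h\ge2$, there is a space $\mathcal W$ with $r=24h+32$ and $d=2r-2$ that contains identifiable matrices $W[\tau]$, $0\le\tau\le1/2$, such that:*

*(i) $W[\tau]$ and its twelve active blocks have full column rank, with all singular values in $[1/C,C]$;*

*(ii) $W[\tau]W[\tau]^\top$ and all $W[\tau]_sW[\tau]_s^\top$ are $C$-incoherent;*

*(iii) $\Delta(W[\tau],W[0])\ge\tau/C$, while $\|W[\tau]W[\tau]^\top-W[0]W[0]^\top\|_{\rm F}\le C\tau^{2^{h-1}+1}$.*

*Consequently, for all $n\ge1$,*
$$\inf_{\widetilde V}\ \sup_{0\le\tau\le1/2}\ \mathbb P_{W[\tau]}\Big\{\Delta(\widetilde V,W[\tau])\ge c_0\,n^{-1/(2^h+2)}\Big\}\ge\frac14.$$

In particular, accuracy $c_0/2$ requires more than $2^{2^{(r-32)/24}}$ samples. This holds even for an estimator that knows everything except the scalar $\tau$. Properties (i) and (ii) give all of Assumptions 1–3 of Li et al. with absolute constants.

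Exponential growth of the order is the worst possible, up to the polynomial in the exponent. Every identifiable model has $2\ell\le3^{dr}+1$ (Supplementary S4).

**Remark.** The example also bears on Theorem 3 of Li et al. under their own rank hypothesis. Pad each modality with zero rows to $r$ rows, before the row rotation in Supplementary S5. An arbitrarily small perturbation of $W[0]$ and $W[1/2]$ within $\mathcal W$ then gives every modality full column rank. The two models remain a constant distance apart and still need doubly exponentially many samples to distinguish. The constant in that theorem must therefore depend on a further quantity, such as the least singular values of the $W^{(m)}_{\rm act}$, which Assumptions 1–3 do not control.

### 3.3 Structure Selection in the Downstream Task

Suppose every observation also carries a response $y=\beta^\top\mathbf z+\xi$, with independent noise $\xi\sim N(0,1)$.

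**Corollary 1.** *In Theorem 3, there are unit vectors $\beta[0]$ and $\beta[1/2]$ with the following properties. The first is supported on structure $23$. The second has one fifth of its squared norm on other structures. The laws of $n$ labeled observations from $(W[0],\beta[0])$ and $(W[1/2],\beta[1/2])$ have total variation distance at most $C(n\,2^{-2^h})^{1/2}$.*

Selecting the task-relevant structures, by the group Lasso or any other method, is therefore subject to the same lower bound.

### 3.4 Deciding Identifiability

The class $\forall\mathbb R$ consists of the problems reducible in polynomial time to deciding a universally quantified sentence over the reals. It contains coNP. The complements of its problems form the class $\exists\mathbb R$.

**Theorem 4 (Universality).**

*(i) Every nonempty real projective algebraic set is homeomorphic to $\operatorname{Dec}(W)$ for some three-modality $W$ of full column rank.*

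*(ii) Given the matrices $(W_sW_s^\top)_{s\in S}$ with rational entries, deciding whether $W$ is identifiable is $\forall\mathbb R$-complete.*

Unless P = NP, no efficiently checkable rank criterion extends Theorem 1 to all three-modality models.

## 4 Discussion

For three modalities, the rank hypothesis of HCL can be reduced from every modality to one, together with identifiability, without losing the root-$n$ rate. If the last one is removed, the global HCL minimizer remains locally rate-optimal. However, the optimal rate can be an arbitrarily small power of $n$, and condition numbers and incoherence do not detect this.

Identifiability here is relative to known latent dimensions. The examples are worst cases and say nothing about typical loadings. They use Gaussian factors, so they apply to any class of distributions that includes the Gaussian, but not to classes that require non-Gaussianity. For $d\asymp r$, the largest order lies between $2^{\Omega(r)}$ and $2^{O(r^2)}$, and we leave this gap open.

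## Supplementary Material

### S1 Preliminaries and Proof of Proposition 1

**Lemma S1.** *Let $\|W\|=1$, $\sigma_r(W)\ge\gamma$ and $\delta=\|VV^\top-WW^\top\|\le\gamma^2/2$. Then $V=WQ+O(\delta)$ for an orthogonal $Q$, with a constant depending only on $\gamma$.*

*Proof.* Let $R=W^+V$, where $W^+$ is the pseudoinverse. Then $RR^\top=I+O(\delta)$, so the polar decomposition gives $R=Q+O(\delta)$. Also $VR^\top=VV^\top(W^+)^\top=W+O(\delta)$ and $\|V\|\le2$. Hence $VQ^\top=W+O(\delta)$. ∎

Let $\Sigma,\Sigma'\succeq I$ and $D=\Sigma-\Sigma'$. The symmetrized Kullback–Leibler divergence of the corresponding centered Gaussians is $\frac12\operatorname{tr}(\Sigma^{-1}D\Sigma'^{-1}D)\le\frac12\|D\|_{\rm F}^2$. Pinsker's inequality gives
$$\operatorname{TV}\big(N(0,\Sigma)^{\otimes n},N(0,\Sigma')^{\otimes n}\big)\le\tfrac12\sqrt n\,\|\Sigma-\Sigma'\|_{\rm F}.\tag{4}$$
Le Cam's argument now gives a *two-point bound*. If $\|VV^\top-WW^\top\|_{\rm F}\le n^{-1/2}$, then under one of $V$ and $W$, any estimator errs by at least $\Delta(V,W)/2$ with probability at least $1/4$.

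*Proof of Proposition 1.* The function $\omega$ is semialgebraic and positive for $\delta>0$. It tends to $0$ by compactness and identifiability. Such a function has a Puiseux expansion (Bochnak, Coste and Roy, 1998), so $\omega(\delta)\asymp\delta^{1/\ell}$ for a rational $\ell>0$. Rescaling $W$ shows that $\ell\ge1$.

The minimax lower bound is the two-point bound for $W$ and a matrix attaining $\omega(n^{-1/2})$.

For the upper bound, the estimate $\omega(\delta)\le2\|W\|+\sqrt\delta$ shows that $\omega(\delta)\lesssim\delta^{1/\ell}+\delta$ for all $\delta$. If the truth is $V\in\mathcal B(n^{-1/2})$, then $\widehat V\in\mathcal B(\delta_n)$ with $\delta_n=n^{-1/2}+2\|\tilde S_n-VV^\top\|_{\rm F}$. Hence $\Delta(\widehat V,V)\le2\omega(\delta_n)$. Since $\mathbb E_V\delta_n\lesssim n^{-1/2}$ uniformly in $V$, Jensen's inequality completes the proof. ∎

### S2 Proof of Theorem 1

**Sufficiency and (1).** Normalize $\|W\|=1$ and let $\delta=\|VV^\top-WW^\top\|$. Constants here depend only on $\gamma$. Since $\Delta(V,W)\le1+\sqrt{1+\delta}$, we may assume that $\delta$ is small. Take $Q$ from Lemma S1, with blocks $Q_{s's}$. The zero pattern of $V$ gives
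$$\sum_{s'\ni m}W^{(m)}_{s'}Q_{s's}=O(\delta)\qquad(m\notin s).\tag{5}$$

For $\mathcal T\subset S$, let $P$ project onto the coordinates of the structures in $\mathcal T$. Call $\mathcal T$ *separated* if $PQ(I-P)=O(\delta)$. The two off-diagonal blocks of an orthogonal matrix have equal norm, so this is equivalent to $PQ-QP=O(\delta)$. Separated families are therefore closed under complements and intersections.

Suppose $\mathcal T$ is separated and $[W^{(m)}_{s'}]_{s'\in\mathcal T,\,s'\ni m}$ has full column rank with least singular value at least $\gamma$. We claim that $\{s'\in\mathcal T:m\in s'\}$ is separated. For $s\in\mathcal T$ with $m\notin s$, the terms of (5) with $s'\notin\mathcal T$ are $O(\delta)$. Applying a left inverse bounds the remaining blocks $Q_{s's}$. The blocks with $s'\in\mathcal T$ and $s\notin\mathcal T$ are already $O(\delta)$, so the claim follows.

Modality 1 now splits $S$ into $\{123,12,13,1\}$ and $\{23,2,3\}$. If (b) holds for modality 2, that modality splits the first family into $\{123,12\}$ and $\{13,1\}$. By (a), modality 3 splits both pairs. If (c) holds for modality 2, that modality splits the second family into $\{23,2\}$ and $\{3\}$, and modality 3 splits the pair. In either step, the other case is symmetric.

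All singletons are thus separated, and $Q$ is within $O(\delta)$ of a block-diagonal orthogonal matrix. This proves (1). The case $\delta=0$ gives identifiability.

**Necessity.** Since $W$ is injective, the points of $\operatorname{Dec}(W)$ correspond bijectively to orthogonal splittings $\mathbb R^r=\bigoplus_s E_s$ with $\dim E_s=r_s$ and $E_s\subset\ker W^{(m)}$ for $m\notin s$. Start from the coordinate splitting.

If (a) fails, a unit vector $e\in E_s$ satisfies $W^{(m)}e=0$ for some $m\in s$. Injectivity of $W$ gives $s\ne\{m\}$. Exchanging $e$ with a unit vector of $E_{s\setminus\{m\}}$ yields a second splitting.

Suppose (a) holds but (b) or (c) fails. Let $(o,a,b)$ be $(123,12,13)$ or $(23,2,3)$, respectively. There are nonzero vectors
$$\xi=\xi_o+\xi_a\in\ker W^{(2)},\qquad\eta=\eta_o+\eta_b\in\ker W^{(3)},$$
where subscripts indicate coordinate subspaces. By (a), $\xi_a\ne0$ and $\eta_b\ne0$. In $E_a$, replace the direction $\xi_a$ by $\xi_a+\theta\eta$, keeping its orthogonal complement in $E_a$. In the same way, replace $\eta_b$ by $\eta_b+\theta'\xi$ in $E_b$.

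The kernel constraints still hold. The new subspaces are orthogonal exactly when
$$\theta'|\xi_a|^2+\theta|\eta_b|^2+\theta\theta'\langle\xi_o,\eta_o\rangle=0.$$
This can be solved for $\theta'$ for every small $\theta\neq0$. Assign their orthogonal complement in $E_o\oplus E_a\oplus E_b$ to structure $o$. This is a second splitting. ∎

For two modalities, apply the same necessity argument to the triple $(12,1,2)$. It shows that an identifiable model has injective active blocks and one modality of full column rank. The sufficiency argument then gives order 1.

### S3 Proof of Proposition 2

**Properties of $\Gamma$.** Write $\Gamma=\Gamma_0+t\operatorname{diag}(\Pi,I,I)$. Since $\|B_+\|\le2$ and $\|F\|\le1/2$, we have $\|\Gamma_0\|\le4$. Decompose $e=e'+e''$ orthogonally, with $e'\in L\oplus0\oplus0$. Then
$$e^\top\Gamma e\ge\kappa|e'|^2-8|e'||e''|+(t-4)|e''|^2\ge\tfrac\kappa2|e|^2.$$
The first part of (3) is immediate. The pairing of $\varphi_2$ with $\varphi_3$ has matrix
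$$B_+-F\Pi+\Pi F^\top=B_++B_--P_LB_-P_L.$$
This equals $B$, because $B$ is symmetric on $L$.

**Proof of (i).** Since $q(x^*)=0$, we have $B(v,v')=u_0w_0'$ on $G$. Also $\varphi_2=\varphi_3$ on $L$, so $E_1+E_{13}=\varphi_2G$ and $E_1+E_{12}=\varphi_3G$. By (3), $E_{13}$ is $\Gamma$-orthogonal to $\varphi_3G$, $E_{12}$ to $\varphi_2G$, and $E_{23}$ to both. Each $E_s$ lies in $N_m$ for $m\notin s$. The chosen bases form a square matrix $E$ with $E^\top\Gamma E=I$, so $EE^\top=\Gamma^{-1}$. Finally, $A$ is injective. ∎

For the other parts, let $T$ multiply $u_k$ by $\lambda_k+1$ and $w_k$ by $-\lambda_k$. These $j+1$ numbers are distinct. Each map that takes a vector to one of its components is therefore a polynomial in $T$.

**Lemma S2.** *Let $G\subset\mathbb R^{2j}$ have dimension $j+1$ and satisfy $\sigma_2(P_GBP_G)\le\delta$. Then $\|(I-P_G)TP_G\|\le6\delta$.*

*Proof.* Let
$$\Omega(v,v')=B(v,v')-B(v',v)=\sum_k\big[\langle u_k,w'_k\rangle-\langle w_k,u_k'\rangle\big].$$
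The matrix of $\Omega$ is orthogonal, and $B(v,v')=\Omega(Tv,v')$.

Choose $J\subset G$ of dimension $j-1$, orthogonal to a leading left and a leading right singular vector of $P_GBP_G$. For unit vectors $v\in G$ and $v'\in J$, both $|B(v,v')|$ and $|B(v',v)|$ are at most $\delta$. Hence $|\Omega(v,v')|\le2\delta$ and $|\Omega(Tv,v')|\le\delta$.

Let $G'=\{v:\Omega(v,J)=0\}$, which has dimension $j+1$. For unit $v\in G$, the last bounds say that $\operatorname{dist}(v,G')\le2\delta$ and $\operatorname{dist}(Tv,G')\le\delta$. Since $G$ and $G'$ have equal dimension, $\|P_G-P_{G'}\|\le2\delta$. As $\|T\|=5/2$, we obtain $\operatorname{dist}(Tv,G)\le6\delta$. ∎

On the two components $u_k(x)$ and $w_k(x)$ of $\iota x$, for $k\ge1$, the form $B$ has matrix
$$q_k(x)\begin{pmatrix}0&\lambda_k+1\\ \lambda_k&0\end{pmatrix}.\tag{6}$$
Its second singular value is $\lambda_k|q_k(x)|$.

**Proof of (ii).** Include the two appended factors by working in $\mathbb R^{6j}\oplus\mathbb Re_2\oplus\mathbb Re_3$, with inner product $\Gamma\oplus I_2$. The three kernels become
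$$N_1\oplus\mathbb Re_2\oplus\mathbb Re_3,\qquad N_2\oplus\mathbb Re_3,\qquad N_3\oplus\mathbb Re_2.$$
As in S2, a decomposition is an orthogonal splitting $(E'_s)$ of the prescribed dimensions that respects these kernels. Since $N_1\cap N_2=N_1\cap N_3=0$, we must have $E'_2=\mathbb Re_2$ and $E'_3=\mathbb Re_3$. The other subspaces therefore lie in $\mathbb R^{6j}$.

Since $N_2\cap N_3=\varphi_2L$, we have $E'_1=\mathbb R\varphi_2\iota x$ for some $x\ne0$. Also $E'_{23}=\varphi_1G^\perp$ for some $G$ of dimension $j+1$. By (3) and a dimension count,
$$E'_1+E'_{13}=\varphi_2G,\qquad E'_1+E'_{12}=\varphi_3G.\tag{7}$$
The pairing between these two spaces has rank one, so $B$ has rank one on $G$. By Lemma S2, $G$ is $T$-invariant. It contains $\iota x$, and hence every component of $\iota x$. Now (6) forces $q(x)=0$.

By (A1), we may normalize $c(x)=1$. By (A2), $G=G(x)$. Together with (7), this determines every $E'_s$ from $x$. Conversely, part (i) gives a decomposition for each $x\in Z(q)$.

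The point $x$ is a continuous function of $V_1V_1^\top$. We therefore have a continuous bijection from the compact set $\operatorname{Dec}(W)$ onto $Z(q)$, and it is a homeomorphism. ∎

**Proof of (iii), upper bound on $\omega$.** Identifiability follows from (ii). Let $V\in\mathcal B(\delta)$ with $\delta$ small, and take $Q$ from Lemma S1. The columns of $WQ$ are the images of an orthonormal basis of the enlarged space, divided into seven groups.

Each vector of group $s$ is within $O(\delta)$ of every kernel with $m\notin s$. The kernels are fixed subspaces, so the vector is also within $O(\delta)$ of their intersection. Thus groups 2 and 3 are $\pm e_2$ and $\pm e_3$ up to $O(\delta)$, and the other groups lie within $O(\delta)$ of $\mathbb R^{6j}$.

After moving each vector by $O(\delta)$, groups $1$, $12$, $13$ and $23$ span spaces
$$\mathbb R\varphi_2\iota x,\qquad\varphi_3J_3,\qquad\varphi_2J_2,\qquad\varphi_1G^\perp,$$
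where $\dim J_2=\dim J_3=j$ and $\dim G=j+1$. Their Gram matrix is $I+O(\delta)$. By (3), both $\mathbb R\iota x+J_2$ and $\mathbb R\iota x+J_3$ are within $O(\delta)$ of $G$. These two spaces come with bases whose singular values are bounded above and below. Between those bases, $B$ has matrix $\operatorname{diag}(1,0,\dots,0)+O(\delta)$. Hence $\sigma_2(P_GBP_G)=O(\delta)$.

By Lemma S2, $T$ maps unit vectors of $G$ to within $O(\delta)$ of $G$. The same then holds for each fixed polynomial in $T$. Every component of $\iota x$ is therefore within $O(\delta)$ of $G$. It follows that (6) has second singular value $O(\delta)$, so $q(x)=O(\delta)$.

Since $B(\iota x,\iota x)=1+O(\delta)$, the vector $x$ is bounded, and (2) gives $c(x)^2=1+O(\delta)$. Rescale so that $c(x)=1$. Compactness forces $x\to x^*$ as $\delta\to0$. Hence $|x-x^*|\lesssim\varepsilon:=\delta^{1/\ell}$.

The components of $\iota x^*$ form a basis of $G(x^*)$ and lie within $O(\varepsilon)$ of $G$. So $G$ is within $O(\varepsilon)$ of $G(x^*)$. The spaces corresponding to $E_1$, $E_1+E_{12}$, $E_1+E_{13}$ and $E_{23}$ are thus within $O(\varepsilon)$ of the true ones. Taking orthogonal complements gives the same for all seven groups. Hence $Q$ is within $O(\varepsilon)$ of a block-diagonal orthogonal matrix, and $\omega(\delta)\lesssim\delta^{1/\ell}$.

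**Proof of (iii), lower bound on $\omega$.** Every order is at least 1, so we may assume $\ell>1$. Take $x\to x^*$ in $\{c=1\}$, with $x\neq x^*$ and $\delta:=|q(x)|\lesssim|x-x^*|^\ell$. Replace each $w_k$ by
$$w_k'(\cdot)=w_k(\cdot)-q_k(x)\,c(\cdot)\,\frac{u_k(x)}{|u_k(x)|^2}.$$
This changes the system by $O(\delta)$ and makes $x$ an exact zero, at which all components of the new embedding $\iota'x$ are nonzero. Keep the same $t$. The new $\Gamma$ differs from the old one by $O(\delta)$, so it is positive definite, and (3) still holds.

The proof of (i) uses only these facts. It yields $V\in\mathcal B(O(\delta))$. Up to sign and zero entries, the columns $V_1$ and $W_1$ are $\iota'x$ and $\iota x^*$. Therefore
$$\Delta(V,W)\ge|\iota(x-x^*)|-O(\delta)\gtrsim|x-x^*|\gtrsim\delta^{1/\ell}.\qquad∎$$

### S4 Proof of Theorem 2

**Restrictions on the order.** Let $\mathcal D$ be the space of $D\in\mathcal W$ for which every $W_s^\top D_s$ is symmetric. Procrustes alignment of each block replaces any $V\in\mathcal W$ by $W+D$, with $D\in\mathcal D$ and $\|D\|_{\rm F}\asymp\Delta(V,W)$. Conversely, for small $D\in\mathcal D$, each $W_s^\top(W_s+D_s)$ is positive definite. So $W+D$ is already aligned.

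The order of $W$ is thus the order at $0$ of the map
$$\Phi(D)=\mathcal A(D)+DD^\top,\qquad\mathcal A(D)=WD^\top+DW^\top,\qquad D\in\mathcal D.$$
If $\mathcal A$ is injective, then $\ell=1$. Otherwise, a line in its kernel shows that $\ell\ge2$.

Suppose $\ell>2$. Then $\Phi(D_\nu)=o(\|D_\nu\|^2)$ along a nonzero sequence $D_\nu\to0$. Pass to a subsequence with $D_\nu/\|D_\nu\|\to D$. Then $\mathcal A(D)=0$ and $\mathcal A(D_\nu)/\|D_\nu\|^2\to-DD^\top$. The range of $\mathcal A$ is closed, so $\mathcal A(D')=-DD^\top$ for some $D'\in\mathcal D$. Now $\Phi(\theta D+\theta^2D')=O(\theta^3)$, which gives $\ell\ge3$.

Gwoździewicz (1999) proves that a real polynomial $g$ of degree $k$ in $N$ variables, with an isolated zero at $0$, satisfies $|g(y)|\gtrsim|y|^{(k-1)^N+1}$ near $0$. Applied to $\|\Phi\|_{\rm F}^2$, this gives the bound $2\ell\le3^{dr}+1$ quoted in Section 3.2.

**From polynomial maps to admissible systems.** Call a polynomial map of degree at most two *proper* if its homogeneous quadratic part vanishes only at $0$. Such a map has a compact zero set.

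**Lemma S3.** *For every proper map $f$ on $\mathbb R^N$, there is an admissible system with $Z(q)$ homeomorphic to $f^{-1}(0)$. If $f$ has a unique zero, of order $\ell$, then so does $q$ on $\{c=1\}$.*

*Proof.* Translate the variables so that no coordinate vanishes on $f^{-1}(0)$. Let $X$ range over symmetric matrices indexed by $0,\dots,N$, and put $X(y)=(1,y)(1,y)^\top$. Write $f_i(y)=F_i(X(y))$ with $F_i$ linear. Take $c(X)=2\operatorname{tr}X$. For a small $\eta>0$, use three kinds of equations:

- the forms $X_{ik}^2-X_{ii}X_{kk}=\langle(X_{ik},X_{ii}),(X_{ik},-X_{kk})\rangle$ for $i<k$;
- $\eta$ times each other $2\times2$ minor, written in the same way;
- the forms $\eta\,(\operatorname{tr}X)F_i(X)=\langle(\operatorname{tr}X,\operatorname{tr}X),\ \eta(\operatorname{tr}X+F_i(X),-\operatorname{tr}X)\rangle$.

The first kind sums to $\frac12(\|X\|_{\rm F}^2-(\operatorname{tr}X)^2)$. For small $\eta$, it follows that
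$$c^2+6\sum_k q_k=3\|X\|_{\rm F}^2+(\operatorname{tr}X)^2+O(\eta)\|X\|_{\rm F}^2\ge\|X\|_{\rm F}^2.$$
This is (A1).

A nonzero solution has rank one, hence nonzero trace, hence $F_i(X)=0$ for all $i$. Properness excludes $X_{00}=0$. The nonzero solutions are therefore the nonzero multiples of $X(y)$ with $f(y)=0$. All their entries are nonzero, which gives (A2).

To compare orders, we may use the normalization $X_{00}=1$. Passing to $c=1$ is a local diffeomorphism that multiplies $q$ by a factor $\asymp1$. Near the solution, put $y=(X_{0i})_{i\ge1}$. The minors give $X=X(y)+O(|q(X)|)$, and the third kind of equation then gives $f(y)=O(|q(X)|)$. Hence $\|X-X(y^*)\|\lesssim|q(X)|^{1/\ell}$. The reverse inequality along a sequence follows from $|q(X(y))|\asymp|f(y)|$. ∎

**Realizing each order.** By Lemma S3 and Proposition 2, it suffices to find a proper map with a unique zero of order $\ell$. For $\ell=1$, take $(y,y^2)$. For $\ell=2$, take $y^2$.

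Let $\ell=a/b$, where $a$ and $b$ are positive integers with $a\ge3b$. Use variables $y_{2b},\dots,y_a,\zeta$. Let $f$ have the components
$$y_i^2-y_{i-1}y_{i+1}\ \ (2b<i<a),\qquad y_a^2,\qquad y_{2b}^2-\zeta,\qquad y_{2b}\zeta-y_{3b}^2,\tag{8}$$
together with $\zeta^2-y_{4b}^2$, where $y_{4b}$ means $0$ if $4b>a$.

If (8) vanishes, downward induction gives $y_i=0$ for $i>2b$. Then $y_{2b}^3=0$ and $\zeta=0$. If instead the quadratic part of $f$ vanishes, the same induction applies, and the forms $y_{2b}^2$ and $\zeta^2-y_{4b}^2$ give $y_{2b}=\zeta=0$. So $f$ is proper, and its only zero is $0$.

Give $y_i$ weight $i$ and $\zeta$ weight $4b$. Let $\rho$ be the largest of the numbers $|y_i|^{1/i}$ and $|\zeta|^{1/(4b)}$. The polynomials (8) are weighted homogeneous of degrees at most $2a$, and they have no common zero on $\{\rho=1\}$. For $\rho\le1$, it follows that $|f|\gtrsim\rho^{2a}\gtrsim|(y,\zeta)|^{a/b}$.

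On the curve $y_i=\theta^i$, $\zeta=\theta^{4b}$, we have $|(y,\zeta)|\asymp\theta^{2b}$ and $|f|\lesssim\theta^{2a}$ as $\theta\downarrow0$. The order is therefore $a/b$. ∎

### S5 Proofs of Theorem 3 and Corollary 1

All constants in this section are absolute. We use the standard device of repeated squaring.

**The system.** Let $M=2^{h-1}$ and $K=h+1$, so that $r=6j+2=24h+32$ and $d=12j+2$. In the variables $x_0,\dots,x_h$, take $c=3\sqrt h\,x_0$ and
$$q_k=x_k^2-x_0x_{k+1}\ \ (1\le k<h),\qquad q_h=x_h^2-\tau^{2M}x_0^2,\qquad q_{h+1}=x_1x_h-\tau^{M+1}x_0^2.$$
Each equation has the form $a_1a_2-x_0a_3$, where $a_1$ and $a_2$ are among $x_1,\dots,x_h$ and $a_3$ is linear. Represent it by
$$u=(x_0,a_1),\qquad w=(-a_3-2a_1,\ a_2+2x_0).$$

Put $\|x\|_h^2=hx_0^2+\sum_{k\ge1}x_k^2$. The inequalities $|x_1x_h|\le\frac12\sum_{k\ge1}x_k^2$ and $|x_0x_k|\le x_0^2+x_k^2/4$ give
$$\sum_kq_k\ge\tfrac14\sum_{k\ge1}x_k^2-hx_0^2.$$
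Hence $c^2+6\sum_kq_k\ge\frac32\|x\|_h^2$, which is (A1). Each $x_k$ with $k\ge1$ occurs in at most three equations, so $|\iota x|\asymp\|x\|_h$. We can therefore fix $\kappa$ and $t$ as absolute constants.

A nonzero solution has $x_0\ne0$. With $x_0=1$, the equations give $x_k=x_1^{2^{k-1}}$ and $x_1^{M+1}=\tau^{M+1}$. Since $M+1$ is odd, $x_1=\tau$. Call this solution $x^\tau$. It satisfies (A2), because $|a_2|\le1/2$ there. By Proposition 2, the matrix $W[\tau]:=W(x^\tau/(3\sqrt h))$ is identifiable. Write $G=G_\tau$ for its subspace from Step 3.

**Proof of (i).** The singular values of $A$ and $\Gamma$ are $\asymp1$, so the same holds for $W[\tau]$. The blocks $W_2^{(2)}$ and $W_3^{(3)}$ are unit vectors. For the other ten blocks, we must show that $|A_me|\gtrsim|e|$ whenever $e\in E_s$ and $m\in s$. The map $A_1$ is an isometry on $E_1$, $E_{12}$ and $E_{13}$. The maps $A_2$ and $A_3$ are isometries on $E_{23}$.

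Let $e\in E_{123}$. The nonzero singular values of $A_m$ are at least 1, so $e=\varphi_mv+e'$ with $|e'|\le|A_me|$. If $m=1$, orthogonality to $\varphi_2G$ and (3) give $|P_Gv|\lesssim|e'|$. Thus $e$ is within $O(|e'|)$ of $\varphi_1G^\perp$. If $m=2$ or $3$, orthogonality to $\varphi_1G^\perp$ shows in the same way that $e$ is within $O(|e'|)$ of $\varphi_mG$. In each case, $e$ is $\Gamma$-orthogonal to the subspace that it is close to. Hence $|e|\lesssim|A_me|$.

It remains to treat $A_2$ on $E_{12}$; the case of $A_3$ on $E_{13}$ is symmetric. Let $L_0=\mathbb R\iota x^\tau\subset L\cap G$. Modulo $L_0$, each vector of $L$ has the form $\iota x$ with $x_0=0$. For $1\le k\le h$, its $u_k$ component is $(0,x_k)$, while the $u_k$ components of $G$ span $(1,x_k^\tau)$. Therefore
$$\operatorname{dist}(\iota x,G)^2\ge\tfrac12\sum_{k\ge1}x_k^2\gtrsim|\iota x|^2.$$
So the angle between $L\cap L_0^\perp$ and $G\cap L_0^\perp$ is bounded below. For $e=\varphi_3v\in E_{12}$, this gives
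$$|A_2e|=2\operatorname{dist}(v,L)\gtrsim\operatorname{dist}(v,L_0)\gtrsim\operatorname{dist}(e,E_1)\gtrsim|e|.$$
The last step uses the $\Gamma$-orthogonality of $E_{12}$ and $E_1$.

**Proof of (ii).** A matrix of rank $\gtrsim d$ is automatically $O(1)$-incoherent. This leaves the three modality-specific columns. Apply an orthogonal transformation to the rows of each modality, independent of $\tau$, that makes the entries of its specific column equal at $\tau=0$. Such a transformation changes none of the other properties.

The columns $W_2$ and $W_3$ do not depend on $\tau$. Before the transformation, the nonzero part of $W_1$ is $\iota x^\tau/(3\sqrt h)$. This has norm $\asymp1$ and moves by $O(h^{-1/2})$ as $\tau$ varies. After the transformation, all entries of the three columns are therefore $O(d^{-1/2})$.

**Proof of (iii).** In the coordinates $(\sqrt h\,x_0,x_1,\dots,x_h)$, the matrix of $\iota$ has singular values $\asymp1$. It differs from its value at $\tau=0$ by $O(\tau^{M+1})$ in Frobenius norm. The same bound follows in turn for $\Pi=I-\iota(\iota^\top\iota)^{-1}\iota^\top$, for $A$ and $\Gamma$, and for $A\Gamma^{-1}A^\top$. Each step uses only sums, products and inverses of matrices whose relevant spectral norms are bounded.

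Let $o\in\mathbb R^{2j}$ have $u_1=(0,1)$ and all other entries zero. Then
$$|P_{G_\tau}o|=\tau/\sqrt{1+\tau^2}.\tag{9}$$
On the range of $\varphi_1$, the inner product $\Gamma$ is $t$ times the Euclidean one. The map $A\varphi_1$ is $\sqrt2$ times an isometry and does not depend on $\tau$. Thus $A\varphi_1o/\sqrt t$ is the image of a unit vector under $W[0]_{23}$. Its distance from the range of $W[\tau]_{23}$ is $\sqrt{2/t}\,|P_{G_\tau}o|\gtrsim\tau$. Hence $\Delta(W[\tau],W[0])\gtrsim\tau$.

For the minimax bound, take $\tau=\min(1/2,1/C)\,n^{-1/(2M+2)}$. The two covariances then differ by at most $n^{-1/2}$ in Frobenius norm, and the two-point bound applies. ∎

**Proof of Corollary 1.** Let $\beta[\tau]$ be the coordinate vector of $\varphi_1o/\sqrt t$ in the $\Gamma$-orthonormal basis that defines $W[\tau]$. It is a unit vector. By (9), its squared norm outside structure $23$ is $\tau^2/(1+\tau^2)$. This is $0$ at $\tau=0$ and $1/5$ at $\tau=1/2$.

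Neither $\operatorname{Cov}(\mathbf x,y)=W[\tau]\beta[\tau]$ nor $\operatorname{Var}(y)=2$ depends on $\tau$. The joint covariance matrices dominate $I$ and differ only in their $\mathbf x$ blocks. Now apply (4) and Theorem 3(iii). ∎

### S6 Proof of Theorem 4

**(i)** After a Veronese embedding, the given set $Z$ is cut out by quadratic forms. It is therefore also cut out by quartic forms $g_i$. Write $g_i(y)=\hat g_i(yy^\top)$ with $\hat g_i$ quadratic. On symmetric matrices $P$, define
$$f(P)=\big(P^2-P,\ \operatorname{tr}P-1,\ (\hat g_i(P))_i\big).$$
This map is proper, since $P^2=0$ forces $P=0$. Its zeros are the projectors onto the lines in $Z$. Apply Lemma S3 and Proposition 2(ii).

**(ii)** The matrix $W$ is not identifiable exactly when some $V\in\mathcal W$ satisfies $VV^\top=\sum_sW_sW_s^\top$ and $V_sV_s^\top\ne W_sW_s^\top$ for some $s$. This is an existential sentence of polynomial size, so identifiability lies in $\forall\mathbb R$.

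It is $\exists\mathbb R$-complete to decide whether given integer quartic forms in $y_1,\dots,y_N$ have a common nonzero real zero (Schaefer, 2013; see also Abel et al., 2025, Theorem 3.5). Add a variable $y_0$ and the forms $y_0^2y_i^2$ for $1\le i\le N$. The new projective zero set consists of the old one and the point $[1:0:\dots:0]$. Build $W$ from this point as in (i). Then $W$ is identifiable exactly when the original forms have no common nonzero zero.

It remains to check that the reduction takes polynomial time. Entries of projectors lie in $[-1,1]$, so translation by 2 suffices in Lemma S3. We can take $1/\eta$ and $1/\kappa$ to be integers of polynomial bit length, computed from the coefficients. Then $\iota$, $\Pi$, $\Gamma$ and $A$ are rational, and linear algebra gives a rational basis matrix $R_s$ for each $E_s$. The required input is
$$W_sW_s^\top=AR_s(R_s^\top\Gamma R_s)^{-1}R_s^\top A^\top,$$
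padded with zeros, together with the two coordinate projectors for $s=2,3$. ∎
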